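# Exponential Amplification of Measurement Exploration in Reversible Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement exploration perturbs a network's steady state, and the obvious remedy is to explore rarely. We ask how rarely is enough when the controllers are very regular: each has boundedly many neighbors and bounded payoffs, and runs log-linear learning in a potential game at a fixed temperature. On $N$ nodes, changing the local payoffs by $\eta$ moves the steady-state value by $O(N\eta)$, whatever the mixing time. Exploration obeys no such bound. We construct networks in which uniform exploration at rate $e^{-c\sqrt N}$ lowers the average utility from at least $0.4$ to at most $0.1$. The mechanism is a ratchet that drives a gear train. It also shows that on-policy evaluation can be far harder than off-policy evaluation. In one class of reversible networks, exploratory logs of duration $O(N^2\log N)$ determine the no-exploration value to any fixed accuracy, without burn-in or audits. The value of the policy that produced those logs requires duration $e^{\Omega(\sqrt N)}$.

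## 1 Introduction

Liu and Zhang [1] study an operator who makes each local controller explore at rate $\eta$, but who cares about the no-exploration steady-state value $W_\infty(z;0)$ of a configuration $z$. Their certificate contains a budget for the resulting shift in the context law. Their deployment bound assumes that $W_\infty(z;\eta)$ is $L_W$-Lipschitz in $\eta$. Both quantities are inputs to their analysis.

We ask whether local regularity controls these inputs. *For well-behaved controllers, is an exploration rate of $1/\mathrm{poly}(N)$ always harmless, however slowly the network mixes?*

There are good reasons to expect so. Log-linear learning has a Gibbs steady state, and changing its local payoffs by $\eta$ changes its value by $O(N\eta)$. Exploration changes each update probability by a relative amount $O(\eta)$, just as a payoff change does. For binary actions with strategic complements, the expected bound does hold (Proposition 1).

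In general the answer is no. Exploration breaks detailed balance, and a three-node gadget can turn this into a torque of order $\eta$. A chain of $k$ gears multiplies the torque by $2^k$. The difficulty is to build gears that do not slip out of nodes that make errors at a constant rate, and then to analyze a steady state that has no formula.

**Contributions.** **(1)** We show that $L_W$ can be $e^{\Omega(\sqrt N)}$ for log-linear learning with bounded degree, bounded payoffs and uniform exploration. **(2)** We give a stretched-exponential separation between estimating $W_\infty(z;0)$ and estimating $W_\infty(z;\eta)$ from the same logs, with the counterfactual value being the easy one. **(3)** Both lower bounds follow from one amplification theorem, whose proof uses no global mixing estimate.

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 states the results and the construction. The proofs are in the appendices.

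## 2 Related Work

**① Steady-state evaluation.** The non-identification examples in [1] impose no link between the logging and target regimes. The slow-mixing family in [1] uses a refresh probability that vanishes with the horizon. Positive results for hidden-state and networked systems assume contraction [2, 3]. We assume only local regularity. Our estimator in Theorem 2(a) is a routine variant of minimum probability flow [4] and of learning from dynamics without mixing [5].

**② Sensitivity of stationary laws.** General perturbation bounds grow with the number of states [6] or the mixing time [7]. Sharper bounds for local dynamics assume rapid or spatial mixing [8, 9]. Rare noise selects equilibria in stochastic stability theory [10], but there the unperturbed chain is reducible.

The closest lower bound we know is the nested hysteresis of Owen and Horowitz [11], whose sensitivity is exponential in the number of sites. It operates far from equilibrium, with nonlocal gating and widely separated rates. Theorem 1 needs none of these features, at the price of a stretched exponent.

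| Setting | Reversible baseline | Bounded degree | Rates bounded below | Sensitivity |
|---|---|---|---|---|
| Payoff changes in a Gibbs law | ✓ | ✓ | ✓ | $O(N)$ |
| Stochastic stability [10] | – | possible | – | unbounded |
| Nested hysteresis [11] | – | – | – | $e^{\Theta(N)}$ |
| **Theorem 1** | ✓ | ✓ | ✓ | $e^{\Omega(\sqrt N)}$ |

**③ Borrowed tools.** Our motor is a fluctuating-potential ratchet [12]. Lemma 1(a) is a standard Donsker–Varadhan estimate [13]. Using such estimates without global mixing follows the locally stationary viewpoint of [14]. The second-variation calculation in Lemma 3 comes from the study of Kuramoto landscapes [15]. Appendix D uses a perturbed test function, as in homogenization [16].

## 3 Operational Setup and Steady-State Values

We fix a configuration and write $W(\eta)$ for $W_\infty(z;\eta)$.

### 3.1 Controllers and Logs

Node $i\in\{1,\dots,N\}$ holds an action $x_i$ in $\{0,1\}$ or in the circle $\mathbb R/2\pi\mathbb Z$. Let $\xi_i$ be the uniform law on its actions, and let $\xi=\bigotimes_i\xi_i$. The profile $x^{i,a}$ is $x$ with $x_i$ replaced by $a$.

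Each node is activated by an independent rate-one Poisson clock. Its controller picks a new action with sub-probability density $p_i(x,a)$ relative to $\xi_i$, and otherwise keeps the current one. The network is **$(\Delta,B)$-regular** if:

1. $p_i$ depends on $x$ only through a neighborhood $\mathcal N_i\ni i$ of size at most $\Delta$;
2. $B^{-1}\le p_i\le B$;
3. $e^{U(x)}p_i(x,a)=e^{U(x^{i,a})}p_i(x^{i,a},x_i)$ for some potential $U$.

The main example is **log-linear learning** (Glauber dynamics), where $p_i$ is the conditional density of $x_i$ under the law proportional to $e^U\xi$.

With exploration rate $\eta$, an activated node instead picks a uniform action with probability $\eta$. Its rate density is then $(1-\eta)p_i+\eta$, which is the mixture used in [1]. The log records activations, exploration flags and actions.

### 3.2 Values and the Reversible Benchmark

Doeblin's condition gives a unique stationary law $\nu_\eta$, and $\nu_0\propto e^U\xi$. For known rewards $|r_i|\le1$, put
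$$R(x)=\frac1N\sum_i r_i(x_i),\qquad W(\eta)=\nu_\eta(R).$$
Along the segment between two potentials, the derivative of $W(0)$ is a covariance. Hence
$$|W_U(0)-W_{U'}(0)|\le\|U-U'\|_\infty.\tag{1}$$

**Proposition 1 (Strategic complements).** *For $(\Delta,B)$-regular log-linear learning with binary actions and supermodular $U$, we have $|W(\eta)-W(0)|\le C_BN\eta$.*

## 4 Amplification and Its Statistical Consequences

### 4.1 Exponentially Rare Exploration Changes the Value

**Theorem 1 (Fragility of log-linear learning).** *There are absolute constants $\Delta,B,c>0$ with the following property. For all large $N$ and every $\eta\in[e^{-c\sqrt N},N^{-5}]$, some $(\Delta,B)$-regular log-linear network on $N$ nodes has*
$$W(0)\ge0.4,\qquad |W(\eta)|\le0.1.$$
*In particular, $L_W$ can be at least $0.3\,e^{c\sqrt N}$.*

Exploration therefore reverses the ranking between this configuration and one with constant reward $1/4$. Correcting the action law does not help.

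**Corollary 1 (Shift under almost perfect overlap).** *In these networks, every target-to-logging action ratio is $1+O(\eta)$. Yet the doubly robust estimator of [1], with exact nuisance functions and no clipping, has asymptotic bias at least $0.29$.*

### 4.2 The On-Policy–Off-Policy Separation

A *character* is a product of signs $(-1)^{x_i}$ with the sine or cosine of an integer combination of phases. Call a potential **trigonometric** if, up to a constant, it is a combination of known orthogonal characters with unknown coefficients in $[-B,B]$. We require that at most $\Delta$ of the characters involve any node $i$, and that these depend only on $x_{\mathcal N_i}$. The neighborhoods are known, and the controllers are otherwise unknown.

**Theorem 2 (The logged policy is the harder one to evaluate).** *Consider $(\Delta,B)$-regular networks with trigonometric potentials, observed for a time $T$ that includes any burn-in.*

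*(a) Fix $\eta\in(0,1)$. From any initial state, the rate-$\eta$ log yields an estimate satisfying*
$$|\widehat W-W(0)|\le C_{\Delta,B,\eta}\,N\sqrt{\log(2N/\alpha)/T}$$
*with probability at least $1-\alpha$.*

*(b) There is an absolute $\eta_0>0$ such that each $\eta\in(0,\eta_0]$ admits constants $\Delta,B,c>0$ with the following property. For all large $N$, there are two networks with the same potential and rewards, on one of which every estimator of $W(\eta)$ has expected absolute error at least $0.1$ whenever $T\le e^{c\sqrt N}$. This holds from any common initial state, even if the operator varies the exploration rate adaptively.*

The two networks in (b) share $W(0)$, so the deployment gap $W(0)-W(\eta)$ is equally hard to estimate.

### 4.3 The Gear-Train Network

The construction has a large constant $\beta$, a constant $\rho\in(0,1)$, and a small constant $\delta$ that is a negative power of two. The perturbation size is $\varepsilon\in[e^{-c\sqrt N},N^{-5}]$.

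Let $J(a)=I_1(a)/I_0(a)$ be the mean of $\cos\theta$ under the von Mises density proportional to $e^{a\cos\theta}$. It increases to $1$. Fix $h$ with $J(0.98h)\ge0.95$.

**Levels.** Put $k=\lceil\log_2(1/(\delta\varepsilon N))\rceil$, and let $K$ be the power of two in $[k/\delta,2k/\delta)$. Let $m$ be the largest multiple of $2K$ not exceeding $0.46N$, and put $n=m/K$. The levels $V_0,\dots,V_k$ contain
$$n_0=m/64,\qquad n_j=\max\{\delta n_02^{1-j},\ n,\ m2^{j-k}\}\quad(1\le j\le k)$$
*cells*. For large $N$ we have $m\ge0.45N$, $n_1=\delta n_0$, $n_k=m$, and $n_{j+1}/n_j\in\{\frac12,1,2\}$ for $j\ge1$. Also,
$$\frac1\delta\le2^k\varepsilon N\le\frac2\delta,\qquad k\le2c\sqrt N,\qquad n\ge\frac{\delta\sqrt N}{9c}.\tag{2}$$

**Cells.** A cell $v\notin V_0$ is a single node with phase $\theta_v$. Its signal is $u_v=e^{\mathrm i\theta_v}$. A cell $v\in V_0$ has three nodes, with state $y_v=(\theta_v,\psi_v,s_v)$ consisting of two phases and a binary switch. Its signal is
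$$u_v=u(y_v)=e^{\mathrm i\theta_v}+\beta^{-1}\gamma_{s_v}e^{\mathrm i\psi_v},\qquad\gamma_0=1,\quad\gamma_1=-2\mathrm i.$$
This uses at most $2.1m\le N$ nodes. The remaining nodes are isolated. Write
$$M_j=\frac1{n_j}\sum_{v\in V_j}u_v=|M_j|e^{\mathrm i\Theta_j}.$$

**Edges and links.** On each level, place a simple $d$-regular graph whose normalized adjacency matrix has norm at most $\delta$ on mean-zero vectors. For some $d=d(\delta)$, such graphs exist on every large even number of vertices [17].

Link $V_j$ to $V_{j+1}$ so that each cell of the larger level has one link and the cells of the smaller level have equally many. Give these links weight $\lambda_j=\ell_j/\max(n_j,n_{j+1})$, where $\ell_j=\min(n_j,n_{j+1})$ is their total weight. Each cell has link weight at most $1$ toward each adjacent level.

**Potential and rewards.** Define
$$U=\frac\beta d\sum_{\text{edges }vw}\operatorname{Re}(u_v\bar u_w)+\sum_{j<k}\lambda_j\!\!\sum_{\substack{\text{links }vw\\ v\in V_j,\ w\in V_{j+1}}}\!\!\operatorname{Re}(u_ve^{-2\mathrm i\theta_w})+h\operatorname{Re}M_k+\log\rho\sum_{v\in V_0}s_v,\tag{3}$$
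and let $\pi\propto e^U\xi$. Nodes of $V_k$ earn $\cos\theta_v$ and all others earn $0$, so $R=\frac mN\operatorname{Re}M_k$. Degrees are bounded in terms of $\delta$. The change in $U$ caused by one node is bounded in terms of $\beta$ and $\rho$ alone.

The first term aligns each level. The second favors $\Theta_j=2\Theta_{j+1}$, a gear ratio of two. The third holds the last gear near $0$, with total strength only $h$.

**Dynamics.** Let $E_v$ be the average signal of the $d$ neighbors of $v$ in its level. Given all other cells, a cell $v\in V_0$ with link $vw$ has conditional density $\pi_{H_v}$, where
$$\pi_H(y)\propto\rho^se^{\beta\operatorname{Re}(u(y)\bar H)},\qquad H_v=E_v+\beta^{-1}\delta e^{2\mathrm i\theta_w}.$$
Let node $i$ jump with rate density $q_i+\varepsilon g_i$, and let $\mu$ be the stationary law. We assume:

- **(A1)** The rates $q_i$ are reversible for $\pi$. They satisfy $B^{-1}\le q_i\le B$ and $|g_i|\le B$, with $B$ independent of $\delta,\varepsilon,N$.
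- **(A2)** In a cell $v\in V_0$, the rates $q_i,g_i$ for a move $y\to y'$ are functions of $(y,y',H_v)$ that do not depend on $v,\delta,\varepsilon,N$. They are smooth in $H\in\mathbb C$ as continuous functions of $(y,y')$, and are invariant under rotating $H$ and all phases together. For every $H$, the rates $q_i$ are positive and reversible for $\pi_H$.

Let $L^0_H$ and $G_H$ be the one-cell jump operators with rates $q$ and $g$. The torque on a cell is $Z(y,H)=-\beta\operatorname{Im}(u(y)\bar H)$, which has $\pi_H$-mean zero. Define $\chi$ and the **motor coefficient** $t$ by
$$-L_H^0\chi=Z,\qquad\pi_H(\chi)=0,\qquad t(|H|)=\pi_H(G_H\chi).\tag{4}$$
The cell is uniformly ergodic, so $\chi(y,H)$ is continuous, rotation invariant and smooth in $H$.

Finally, consider the map $r\mapsto\pi_r(\operatorname{Re}u)$ on $[\frac12,\frac32]$. It tends uniformly to $1$ as $\beta\to\infty$, and its derivative is $\beta\operatorname{Var}_{\pi_r}(\operatorname{Re}u)=O(1/\beta)$. For large $\beta$ it is therefore a contraction. Its fixed point $r_*$ tends to $1$ as $\beta\to\infty$.

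**Theorem 3 (Amplification).** *Let $\beta$ exceed an absolute constant. Assume (A1), (A2) and $t(r_*)\ne0$. Then there are $\delta,c>0$ such that, for all large $N$ and all $\varepsilon\in[e^{-c\sqrt N},N^{-5}]$,*
$$\pi(R)\ge0.4,\qquad|\mu(R)|\le0.1.$$

## 5 Conclusion

Bounded degree, bounded payoffs, detailed balance and almost perfect overlap do not together bound the effect of exploration by a polynomial in $N$. A small context-shift budget needs further structure, such as fast mixing or complementarity. For parametric reversible controllers, the no-exploration value can still be certified by estimating the potential. The steady-state cost of the measurement can remain out of reach.

## Appendix A. Conventions and Proof Roadmap

Fix $\kappa=0.01$ and take $\beta\ge200$, so that $|u_v-e^{\mathrm i\theta_v}|\le\kappa$. Constants $C$ and $O(\cdot)$ may depend on $\beta,\rho,B$ and the functions in (A2), **but not on $\delta$**. Constants $C_\delta$ may also depend on $\delta$, but not on $c$. We choose $\delta$ small, then $c$ small, then $N$ large.

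Let $L_i$ be the generator of node $i$ with rates $q_i+\varepsilon g_i$. Let $P_S$ be conditional expectation under $\pi$ given all nodes outside $S$. Put
$$\operatorname{osc}_iF(x)=\sup_{a,b}|F(x^{i,a})-F(x^{i,b})|.$$
Expansion gives, at every state,
$$\sum_{v\in V_j}|E_v-M_j|^2\le2\delta^2n_j,\qquad\sum_{v\in V_0}|H_v-M_0|^2\le6\delta^2n_0.\tag{5}$$

Let $\partial_v$ be the derivative that rotates all phases of cell $v$ together. Define
$$Q_j=\frac{\lambda_j}{\ell_j}\sum_{\text{links from }V_j\text{ to }V_{j+1}}u_ve^{-2\mathrm i\theta_w},\qquad Z_j=\sum_{v\in V_j}\partial_vU.$$
Put $\tau_j=\ell_j\operatorname{Im}Q_j$ for $0\le j<k$, with $\tau_{-1}=0$ and $\tau_k=h\operatorname{Im}M_k$. The edge terms cancel in $Z_j$, leaving $Z_j=2\tau_{j-1}-\tau_j$. Telescoping gives
$$\tau_j=2^{j-k}\tau_k+\sum_{l>j}2^{j-l}Z_l,\qquad Z_0=-2^{-k}\tau_k-\sum_{j\ge1}2^{-j}Z_j.\tag{6}$$

Appendix B shows that $\mu$ is close to local equilibrium. Appendix C deduces that the gears are engaged under $\mu$. Appendix D shows that the motor then spins the last gear. Appendices E and F supply the two motors and the remaining proofs.

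## Appendix B. Local Equilibrium

The perturbed rates lie in $[1/(2B),2B]$. Apply stationarity to events that depend only on a set $S$ of nodes. This shows that the marginal $\mu_S$ is within a factor $4B^2$ of $|S|^{-1}\sum_{i\in S}\mu_{S\setminus i}\otimes\xi_i$. By induction, $\mu=f^2\pi$ with $f$ bounded above and away from zero. Put
$$D_i=\iint\big(f(x^{i,a})-f(x)\big)^2\,\xi_i(da)\,\pi(dx),\qquad D=\sum_iD_i.$$
Conditional densities of nodes and cells lie between $1/C$ and $C$. The Efron–Stein inequality therefore gives
$$\|f-P_Sf\|_{L^2(\pi)}^2\le C\sum_{i\in S}D_i\tag{7}$$
when $S$ is a node, or a union of pairwise nonadjacent cells in one level.

**Lemma 1.**

*(a) $D\le C\varepsilon^2N$.*

*(b) If $P_iF=0$, then $|\mu(F)|\le C\sqrt{D_i}\,\big\|\sup_{x_i}|F|\big\|_{L^2(\mu)}$. For every bounded $F$,*
$$|\mu(L_iF)|\le C(\sqrt{D_i}+\varepsilon)\,\|\operatorname{osc}_iF\|_{L^2(\mu)}.$$

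*(c) Suppose $|F_v|\le C$, and that within $V_j$ the function $F_v$ depends only on $v$ and its neighbors. Then*
$$\mu\Big(\Big|\sum_{v\in V_j}(F_v-P_vF_v)\Big|>\delta\sqrt{nn_j}\Big)\le C_\delta\Big(\sum_{i\text{ in }V_j}D_i+e^{-n/C_\delta}\Big).$$

*Proof.* (a) Use stationarity, the inequality $\log a\le a-1$, reversibility of $q$, and Cauchy–Schwarz:
$$0=\sum_i\mu(L_i\log f)\le\sum_i\iint(q_i+\varepsilon g_i)f(x)\big(f(x^{i,a})-f(x)\big)\,d\xi_i\,d\pi\le-\frac D{2B}+\varepsilon B\sqrt{ND}.$$

(b) If $P_iF=0$, then $\mu(F)=\pi\big((f-P_if)(f+P_if)F\big)$. Apply Cauchy–Schwarz, (7) and $(P_if)^2\le P_i(f^2)$. For the second claim, the $q$-part of $L_iF$ is annihilated by $P_i$ and is bounded by $B\operatorname{osc}_iF$. The other part is bounded by $\varepsilon B\operatorname{osc}_iF$.

(c) Split $V_j$ into $d+1$ independent sets $S$. Under $P_S$, the summands indexed by $S$ are independent, bounded and centered, so Hoeffding's inequality applies. Transfer the bound to $\mu$ using (7) and
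$$\mu(A)\le2\|f-P_Sf\|_{L^2(\pi)}^2+2\sup P_S\mathbf 1_A.\qquad\blacksquare$$

Let $\Omega_1$ be the event that the sums in (c) have modulus at most $\delta\sqrt{nn_j}$ for the following choices:

- $F_v=u_v$ and $F_v=\partial_vU$, on every level;
- $F_v=d_H\chi(y_v,H_v)$ and $F_v=(G_{H_v}\chi)(y_v,H_v)$, on $V_0$.

Here $d_H$ is the real differential in $H$. Note that $P_v\partial_vU=0$. By (2), for small $c$,
$$\omega:=\mu(\Omega_1^c)\le C_\delta\big(D+ke^{-n/C_\delta}\big)\le C_\delta\varepsilon^2N.\tag{8}$$

## Appendix C. The Gears Are Engaged

Call level $j$ *aligned* if $n_j^{-1}\sum_{v\in V_j}|e^{\mathrm i\theta_v}-e^{\mathrm i\Theta_j}|\le\kappa$. This implies $|M_j|\ge0.98$. For $j<k$, define the *strain* $\sigma_j\in(-\pi,\pi]$ by $\sigma_j\equiv\Theta_j-2\Theta_{j+1}$.

**Lemma 2.** *On $\Omega_1$, each level is aligned or has $|M_j|<0.2$. If levels $j$ and $j+1$ are both aligned, then $|\sin\sigma_j|\le5\kappa$.*

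*Proof.* The conditional density of $\theta_v$ is within an absolute factor of the von Mises density proportional to $\exp(\beta\operatorname{Re}(e^{\mathrm i\theta}\bar E_v))$. So when $|E_v|\ge0.1$, the distance $|P_vu_v-E_v/|E_v||$ is at most an absolute multiple of $\beta^{-1/2}$.

Suppose $|M_j|\ge0.2$. By (5), at most a fraction $200\delta^2$ of the cells have $|E_v|<0.1$. The others satisfy $|E_v/|E_v|-e^{\mathrm i\Theta_j}|\le10|E_v-M_j|$. On $\Omega_1$, it follows that $|M_j-e^{\mathrm i\Theta_j}|$ is at most an absolute multiple of $\beta^{-1/2}+\delta$. Alignment follows from
$$\frac1{n_j}\sum_v|e^{\mathrm i\theta_v}-e^{\mathrm i\Theta_j}|^2\le2-2|M_j|+\frac4\beta.$$

For the second claim, $n\le\ell_j$ and $n_l\le2^{l-j}\ell_j$ for $l>j$. Hence (6) gives $|\tau_j|\le h+3\delta\ell_j\le\kappa\ell_j$ on $\Omega_1$. Alignment of both levels gives $|Q_j-e^{\mathrm i\sigma_j}|\le4\kappa$. ∎

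Let $\Omega_2\subseteq\Omega_1$ be the event that, in addition, all levels are aligned and $|\sigma_j|\le6\kappa$ for all $j<k$.

**Lemma 3.** *$\mu(\Omega_2)\to1$ as $N\to\infty$.*

*Proof.* Let $X=\sum_iX_i(x_i)\partial_{x_i}$ be a vector field on the phase coordinates, with $X_i$ and its first two derivatives bounded by $1$. Put
$$\Phi_X=\sum_i\big(X_i'+X_i\partial_{x_i}U\big),\qquad F_i=e^{-U}\partial_{x_i}\big(e^UX_i\Phi_X\big).$$
Then $P_iF_i=0$, $|F_i|\le CN$, and $\sum_iF_i=\Phi_X^2+X\Phi_X$.

Call an event $A$ *isolated* if no one-node move from a state of $\Omega_1$ changes $\mathbf 1_A$. In that case $\mathbf 1_A(x)=\mathbf 1_A(x^{i,0})$ on $\Omega_1$. Lemma 1(b), applied to $\mathbf 1_A(x^{i,0})F_i$, gives $|\mu(\mathbf 1_AF_i)|\le CN(\sqrt D+\omega)$. Suppose that one or two such fields satisfy $\sum_XX\Phi_X\ge1$ on $A\cap\Omega_1$. Summing over $i$ then gives
$$\mu(A)\le CN^2(\sqrt D+\omega)\le C_\delta N^{-5/2}.\tag{9}$$

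By Lemma 2, $\Omega_1\setminus\Omega_2$ is covered by the $2k+1$ events
$$A_j=\{|M_j|<\tfrac12\},\qquad A_j'=\{|M_j|,|M_{j+1}|\ge\tfrac12,\ \cos\sigma_j<0\}.$$
These are isolated, by Lemma 2 and because one move changes $M_j$ by at most $3/n$. It remains to find the fields.

*The event $A_j$.* Use $\sum_{V_j}\cos\theta_v\,\partial_{\theta_v}$ and $\sum_{V_j}\sin\theta_v\,\partial_{\theta_v}$. The first-order terms cancel, so
$$\sum_XX\Phi_X=\sum_{v,w\in V_j}c_{vw}\,\partial_{\theta_v}\partial_{\theta_w}U-n_j,\qquad c_{vw}=\cos(\theta_v-\theta_w).$$
The term $\frac\beta dc_{vw}$ of $U$ contributes $\frac{2\beta}d(c_{vw}^2-c_{vw})$. By expansion, the edge average of $c_{vw}^2=\frac12+\frac12\cos2(\theta_v-\theta_w)$ is at least $(1-\delta)/2$. On $A_j\cap\Omega_1$, the edge average of $c_{vw}$ is at most $0.21^2+\delta$.

Every other term of $U$ involves at most one $\theta_v$ from this level. Together these terms contribute at least $-9n_j$. The total is at least $(0.4\beta-10)n_j\ge1$.

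*The event $A_j'$.* Use $X=\sum_{l>j}2^{j-l}\sum_{v\in V_l}\partial_v$. By (6), $\Phi_X=\tau_j-2^{j-k}\tau_k$. On $A_j'\cap\Omega_1$, therefore,
$$X\Phi_X\ge-\ell_j\operatorname{Re}Q_j-h\ge\ell_j/2-h\ge1.$$

Now combine (8), (9) and a union bound. ∎

## Appendix D. Proof of Theorem 3

### D.1 The unperturbed value

Rotate each level $j$ by $2^{k-j}a$, for any angle $a$. This preserves every term of (3) except $h\operatorname{Re}M_k$. So under $\pi$, given $|M_k|$, the phase $\Theta_k$ is von Mises with concentration $h|M_k|$. Lemma 3 applies to $\pi$ by taking $g=0$. Hence
$$\pi(R)\ge0.45\cdot0.98\cdot0.95-o(1)\ge0.4.$$

### D.2 A slow coordinate

Let $\zeta$ equal $0$ below $0.4$ and $1$ above $0.6$, and be linear in between. Define
$$\Psi=\prod_{j\le k}\zeta(|M_j|)\prod_{j<k}\zeta(\cos\sigma_j)\cdot\exp\Big(\mathrm i\Theta_k+\mathrm i\sum_{j<k}2^{j-k}\sigma_j\Big).$$
Write $\nabla$ for the increment under a one-node move. Then $|\Psi|\le1$, and $\Psi$ has the following properties.

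- **(S1)** $\Psi$ is $C$-Lipschitz in each $M_j$. So $\operatorname{osc}_i\Psi\le C/n_j$ everywhere, for $i$ in $V_j$.
- **(S2)** On $\Omega_1\setminus\Omega_2$, Lemma 2 shows that $\Psi=0$ both before and after any move.
- **(S3)** On $\Omega_2$, all cutoffs equal $1$ both before and after any move. A move outside $V_0$ has $\nabla\Psi=0$, because the exponent telescopes. A move in $V_0$ has
$$\nabla\Psi=\Psi\big(e^{\mathrm i2^{-k}\nabla\Theta_0}-1\big),\qquad\nabla\Theta_0=O(1/n_0).$$

On $\Omega_2$ we also have $|M_k-\Psi|\le7\kappa$. By Lemma 3, it now suffices to prove $|\mu(\Psi)|\le0.01$. We do so by estimating $\mu(\Psi Z_0)$ in two ways.

### D.3 The upper levels transmit little torque

Let $v\in V_j$ with $j\ge1$. The difference $\Psi(x)-\Psi(x^{v,0})$ vanishes on $\Omega_1$ and is $O(1/n_j)$ elsewhere. Lemma 1(b) gives
$$|\mu(\Psi\,\partial_vU)|\le C\big(\sqrt{D_v}+\omega/n_j\big).$$
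Since $n_j\le2^{j-1}n_1$, we have $\sum_{j\ge1}4^{-j}n_j\le n_1\le\delta N$. Apply (6) and Cauchy–Schwarz, and then Lemma 1(a), (2) and (8):
$$|\mu(\Psi Z_0)|\le h2^{-k}+C\sqrt{\delta ND}+C\omega\le C\sqrt\delta\,\varepsilon N.\tag{10}$$

### D.4 The bottom level produces torque

**Averages on $\Omega_2$.** By (5) and the definition of $\Omega_1$, we have $M_0=\pi_{M_0}(u)+O(\delta)$. The contraction that defines $r_*$ then gives $|M_0|=r_*+O(\delta)$ on $\Omega_2$.

The one-form $\pi_H(d_H\chi)$ is rotation invariant. In polar coordinates $H=re^{\mathrm i\Theta}$, it therefore equals $a(r)\,d\Theta+b(r)\,dr$ with $a,b$ smooth. Put $a_*=a(r_*)$, $b_*=b(r_*)$ and $\chi_v=\chi(y_v,H_v)$. Using (5) and the definition of $\Omega_1$ again, on $\Omega_2$ we have
$$\frac1{n_0}\sum_{v\in V_0}d_H\chi(y_v,M_0)=a_*\,d\Theta+b_*\,dr+O(\delta),\qquad\frac1{n_0}\sum_{v\in V_0}G_{H_v}\chi_v=t(r_*)+O(\delta).\tag{11}$$

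**The test function.** Define
$$\Gamma=\Psi\Lambda+\mathrm i\,n_0a_*2^k\Psi,\qquad\Lambda=\sum_{v\in V_0}\chi(y_v,M_0)-n_0b_*|M_0|.$$
Consider a move $y_v\to y_v'$ in $V_0$ from a state in $\Omega_2$. Taylor's formula and (11) give
$$\nabla\Lambda=\chi(y_v',M_0)-\chi(y_v,M_0)+n_0a_*\nabla\Theta_0+O(\delta).$$
By (S3) and $|\Lambda|\le Cn_0$,
$$\nabla\Gamma=\Psi\big(\nabla\Lambda-n_0a_*\nabla\Theta_0\big)+O(2^{-k})=\nabla(\Psi\chi_v)+O\big(\delta+|H_v-M_0|\big).$$

Put $\Gamma_i=\Gamma-\Psi\chi_v$ if node $i$ belongs to a cell $v\in V_0$, and $\Gamma_i=\Gamma$ otherwise. The last display, (5), (S2) and (S3) give
$$\sum_i(\operatorname{osc}_i\Gamma_i)^2\le C\delta^2N\quad\text{on }\Omega_1.$$
At every state, (S1) gives $\operatorname{osc}_i\Gamma_i\le C2^kN/n_j$ for $i$ in $V_j$. Therefore, by (2) and (8),
$$\sum_i\|\operatorname{osc}_i\Gamma_i\|_{L^2(\mu)}^2\le C\delta^2N+C4^kN^2\,\frac kn\,\omega\le C\delta^2N+C_\delta\frac knN\le C\delta^2N.\tag{12}$$
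The last step holds for small $c$, since $k/n\le18c^2/\delta$.

**Stationarity.** Let $L_v$ be the sum of $L_i$ over the nodes of cell $v$. Since $\sum_i\mu(L_i\Gamma)=0$, Lemma 1 and (12) give
$$\Big|\sum_{v\in V_0}\mu\big(L_v(\Psi\chi_v)\big)\Big|=\Big|\sum_i\mu(L_i\Gamma_i)\Big|\le C\big(\sqrt D+\varepsilon\sqrt N\big)\,\delta\sqrt N\le C\delta\varepsilon N.$$
By (S1)–(S3), replacing $L_v(\Psi\chi_v)$ with $\Psi L_v\chi_v$ changes the left side by at most $C(2^{-k}+\omega)\le C\delta\varepsilon N$.

The field $H_v$ does not depend on $y_v$, so (4) gives $L_v\chi_v=-\partial_vU+\varepsilon G_{H_v}\chi_v$. With (11) and (S2), this yields
$$\mu(\Psi Z_0)=\varepsilon n_0\,t(r_*)\,\mu(\Psi)+O(\delta\varepsilon N).\tag{13}$$

### D.5 Conclusion

Compare (10) with (13), and use $n_0\ge N/150$. This gives $|t(r_*)|\,|\mu(\Psi)|\le C\sqrt\delta$. Neither $C$ nor $t(r_*)\neq0$ depends on $\delta$, so $|\mu(\Psi)|\le0.01$ for small $\delta$. ∎

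## Appendix E. Proofs for Log-Linear Learning

**Proof of Theorem 1.** Use log-linear learning for the potential (3). Set $\varepsilon=\eta$, $q_i=p_i$ and $g_i=1-p_i$. Then (A1) and (A2) hold, with $\pi=\nu_0$ and $\mu=\nu_\eta$. It remains to arrange that $t(r_*)\ne0$.

Run one cell in the fixed field $H=r$ with exploration rate $\eta$, and let $\pi_{r,\eta}$ be its stationary law. Stationarity applied to $\chi$ gives $\pi_{r,\eta}(Z)=\eta\,\pi_{r,\eta}(G_r\chi)$. So $t(r)$ is the derivative of $\pi_{r,\eta}(Z)$ at $\eta=0$. Here
$$Z=-\beta r\sin\theta+Y_s'(\psi),\qquad Y_0=r\cos\psi,\quad Y_1=2r\sin\psi.$$
The phase $\theta$ evolves independently of $(\psi,s)$, and contributes zero by symmetry. Hence $t(r)$ does not depend on $\beta$.

The generator of $(\psi,s)$ is a bounded operator, smooth in $(\rho,r,\eta)$ up to $\rho=0$. At $(0,1,0)$ it still satisfies Doeblin's condition. So the stationary law is continuously differentiable near that point, and $t$ is continuous in $(\rho,r)$ at $(0,1)$.

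At $\rho=0$, each activation of the switch draws an independent $\operatorname{Bernoulli}(\eta/2)$ value. Let $s'$ be the value of the switch at the last activation of $\psi$.

- With probability $\frac12$, the switch has not been activated since, and $s=s'$. Otherwise $s$ and $s'$ are independent.
- With probability $\eta$, the phase $\psi$ is uniform. Otherwise it has density proportional to $e^{Y_{s'}}$.

The mean of $Y_s'(\psi)$ vanishes when $\psi$ is uniform or $s=s'$. At $r=1$, the two remaining cases give
$$\pi_{1,\eta}(Z)=\frac{1-\eta}2\cdot\frac\eta2\Big(1-\frac\eta2\Big)\big(2J(1)-J(2)\big).$$
Since $J(1)>0.44$ and $J(2)<0.70$, we get $t(1)>0.04$ at $\rho=0$.

Fix a small $\rho>0$ for which $t>0$ near $r=1$. Then take $\beta$ large enough that $r_*$ lies in that neighborhood, and apply Theorem 3. ∎

**Proof of Corollary 1.** The action ratio is $p_i/((1-\eta)p_i+\eta)=1+O(\eta)$. Rewards are deterministic functions of the action, so the oracle residual is zero and node $i$'s score is $P_ir_i$.

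Since $\xi_i(r_i)=0$, stationarity gives $(1-\eta)\nu_\eta(P_ir_i)=\nu_\eta(r_i)$. By the ergodic theorem, the estimator converges to $W(\eta)/(1-\eta)\le0.11$, whereas $W(0)\ge0.4$. ∎

**Proof of Proposition 1.** Exploration changes the log-odds of each update by at most $b=C_B\eta$. Let $\nu^\pm$ be the Gibbs laws for $U\pm b\sum_ix_i$. Couple the three dynamics with common clocks and common uniform variables. Supermodularity preserves their order, so $\nu^-(x_i)\le\nu_\eta(x_i)\le\nu^+(x_i)$. The covariance argument behind (1) gives $|\nu^\pm(x_i)-\nu_0(x_i)|\le bN$. ∎

## Appendix F. Proof of Theorem 2

**Part (a).** Call a unit time interval a *probe* for node $i$ if:

- in its first half, each node of $\mathcal N_i$ is activated exactly once and explores;
- in its second half, the only activation in $\mathcal N_i$ is one non-exploratory activation of $i$.

Each interval is a probe independently, with probability bounded below in terms of $\Delta$ and $\eta$. Probes give independent transitions of controller $i$ from a uniform $x_{\mathcal N_i}$, whatever the rest of the network does.

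Let $\vartheta$ be the coefficients of the characters that involve $i$. Let $\phi$ be the vector of their increments in this transition, with $\phi=0$ if the action is kept. Minimize the probe average of $e^{-\vartheta'\cdot\phi/2}$ over $\|\vartheta'\|_\infty\le B$.

By reversibility, $p_i\,e^{-\vartheta\cdot\phi/2}$ is symmetric in the old and new actions, while $\phi$ is antisymmetric. So the gradient at $\vartheta$ has mean zero. Orthogonality and $p_i\ge1/B$ give $\mathbb E[\phi\phi^\top]\succeq I/B$. On the whole box, the Hessian dominates a constant multiple of the empirical second-moment matrix.

We may assume $T\ge C\log(2N/\alpha)$, since otherwise the claim is trivial. Apply Hoeffding's inequality and a union bound. With probability $1-\alpha$, every node has $\Omega(T)$ probes, a uniformly strongly convex loss, and a gradient at $\vartheta$ of size $O(\sqrt{\log(2N/\alpha)/T})$. All of the at most $\Delta N$ coefficients are then estimated to this accuracy. Let $\widehat W$ be the Gibbs value of the fitted potential, and apply (1).

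**Part (b).** Take $U$ from (3), with $\rho=\frac12$ and $\beta$ a large absolute constant. The first network has controllers
$$p_i^0(x,a)=\frac\eta{1-\eta}\,e^{\nabla U},\qquad\nabla U=U(x^{i,a})-U(x).$$
For small $\eta_0$, these densities are at most $\frac12$. They are reversible for the potential $2U$, which is trigonometric.

Under exploration at rate $\eta$, the rates become $q_i=\eta(1+e^{\nabla U})$. These are reversible for $\pi$, because $e^{U(x)}q_i=\eta(e^{U(x)}+e^{U(x^{i,a})})$ is symmetric. Let $\chi$ solve (4) for these rates, and define
$$\Sigma(y,y',H)=\big(\pi_H(y')-\pi_H(y)\big)\big(\chi(y',H)-\chi(y,H)\big).$$

The second network has $p_i^1=p_i^0(1+\varepsilon\Sigma)$ on $V_0$, with $H=H_v$, and $p_i^1=p_i^0$ elsewhere. Since $\Sigma$ is symmetric in $(y,y')$, its potential is also $2U$. Its exploratory rates are $q_i+\varepsilon g_i$, with $g_i=\eta e^{\nabla U}\Sigma$ on $V_0$ and $g_i=0$ elsewhere. These satisfy (A1) and (A2).

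Sum over the three nodes of a cell and integrate over one-node moves $y\to y'$. Symmetrizing gives
$$t(r_*)=\eta\sum_i\iint\pi_{r_*}(y')\,\Sigma\,\big(\chi(y',r_*)-\chi(y,r_*)\big)=\frac\eta2\sum_i\iint\Sigma^2.$$
This is positive. Indeed, $\chi(\cdot,r_*)$ is nonconstant because $Z\not\equiv0$, and $\pi_{r_*}(y')\ne\pi_{r_*}(y)$ for almost every move with $y'\ne y$.

Apply Theorem 3 with $\varepsilon=e^{-c\sqrt N}$. The first network has $W(\eta)\ge0.4$ and the second has $W(\eta)\le0.1$.

At any exploration rate, an activation in the two networks can be coupled with failure probability at most $C\varepsilon$. The expected number of activations is $NT$. So the complete logs of any adaptive experiment are within total variation $C\varepsilon NT$, which is $o(1)$ when $T\le e^{c\sqrt N/2}$. Le Cam's two-point bound gives expected error at least $0.15(1-o(1))$ on one of the networks. Renaming $c/2$ as $c$ completes the proof. ∎

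## Appendix G. Limitations

The networks are worst-case constructions, and their constants are very large. Most of their actions are circle-valued. We do not know whether a fixed finite alphabet suffices.

Doeblin's bound makes exploration rates below $e^{-CN}$ harmless. The worst-case value of $\log L_W$ thus lies between order $\sqrt N$ and order $N$, and we have not determined it.

The results concern steady states, and the effect in Theorem 1 takes time at least of order $1/(\eta N)$ to appear. Theorem 2(a) bounds observation time, not the cost of computing a Gibbs expectation.
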